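# When LTL Prophecies Suffice for Verifying Hyperliveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\forall^*\exists^*$ HyperLTL formula can be verified by replacing its existential quantifiers with a strategy that consults prophecies about the universally quantified traces. With prophecies written in LTL, the remaining proof obligation is an alternation-free HyperLTL formula, but the method is incomplete. The known completeness theorems use $\omega$-regular prophecies instead. In this paper, we determine exactly which $\forall^*\exists^*$ formulas can be proved on a finite-state system with LTL prophecies. We give a decidable necessary and sufficient condition, with no bound on the prophecies or on the memory of the strategy, and we synthesize both whenever they exist. For explicitly given systems and strategies that see the current step, deciding existence is 3EXPSPACE-complete. It is EXPSPACE-complete for generalized noninterference with a public output of a suitable fixed width. We also show that LTL prophecies become complete if finite-state history variables may be added.

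## 1 Introduction

HyperLTL [7] specifies requirements that compare several executions of a system. Many such requirements ask that, for any given executions, some further execution exists. An example is *generalized noninterference* (GNI) between a secret input $\mathsf h$ and a public output $\mathsf o$:

$$\forall\pi.\forall\pi'.\exists\pi''.\ \mathbf G(\mathsf h_\pi=\mathsf h_{\pi''})\wedge\mathbf G(\mathsf o_{\pi'}=\mathsf o_{\pi''}).$$

The classical algorithm for such formulas complements an automaton built from the system [12]. Coenen, Finkbeiner, Sánchez, and Tentrup [8] avoid this step with a game. The $\forall$-player reveals the universal traces letter by letter, and the $\exists$-player builds the existential traces in response. She may consult *prophecies*, LTL formulas about the part of the universal traces that is still to come. A winning strategy reduces verification to an alternation-free HyperLTL formula [8, Theorems 4 and 5].

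This rule is only a sufficient condition. The strategy can be synthesized [8, Theorem 6], but the prophecies are supplied by the user, and for some true formulas no LTL prophecies work. After a failed attempt, the user does not know whether better prophecies exist.

In this paper, we characterize the instances that the rule can prove. From the system and the $\forall^*\exists^*$ formula we compute a finite set of parity games. Suitable LTL prophecies exist if, and only if, the $\exists$-player wins all of these games. In that case we construct the prophecies together with a finite-state strategy (Theorem 1). The remaining true instances become provable with LTL prophecies once a deterministic observer is attached to the universal traces (Theorem 2).

We also settle the complexity of the existence question, for explicitly given systems and strategies that see the current step (Theorem 3). It is 3EXPSPACE-complete in general, and EXPSPACE-complete for GNI with an output of a suitable fixed width. Both lower bounds hold for systems that are known to satisfy the formula. For comparison, model checking $\forall^*\exists^*$ formulas is in EXPSPACE, and in PSPACE for a fixed formula [12].

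**Related Work.** The closest result is due to Beutner and Finkbeiner [3], who prove that $\omega$-regular prophecies are complete for $\forall^*\exists^*$ formulas. Winter and Zimmermann [23] extend completeness to all quantifier prefixes, using games with imperfect information. These theorems enlarge the prophecy language and do not determine when LTL suffices. Prophecies given in LTL continue to be used, for example in [4, 5]. To our knowledge, their existence was not known to be decidable. Delay games [15] concern a different resource, finite lookahead. Filiot, Gauwin, and Lhote [11] decide aperiodicity of a given rational function, whereas we search for a function and restrict only its lookahead.

If only the first move of the $\exists$-player matters, our question is the first-order covering problem. It was solved by Henckell [13] for finite words and by Place and Zeitoun [21] for infinite words. Our saturation operation adapts Henckell's. The induction in Lemma 3 follows Wilke [22], Place and Zeitoun [21], and Colcombet, van Gool, and Morvan [9]. Those works approximate the value of a whole word. A strategy needs approximations of successive suffixes that are consistent with each other, and we obtain these in a monoid of predicate transformers.

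Bounding the nesting depth of a saturation to save space is an idea of Kirsten [14]. Our lower bounds start from a succinct version of the constructions of Kozen [16] and of Cho and Huynh [6]. Kurucz et al. [17] use such a version for query rewriting.

## 2 Preliminaries

We write $x_t$ for the letter at position $t\ge0$ of a word $x$, and $x[t,\infty]$ for the suffix that starts there.

*Transition Systems.* As in [8], a system $\mathcal S=\langle S,s_0,\tau,l\rangle$ has finitely many states, an input alphabet $\Upsilon=2^I$, a transition function $\tau\colon S\times\Upsilon\to S$, and a labeling $l\colon S\to2^O$. It is given by its tables. An input sequence $\upsilon$ generates the trace with letters $\upsilon_t\cup l(s_t)\in\Sigma=2^{I\cup O}$, where $s_{t+1}=\tau(s_t,\upsilon_t)$.

*HyperLTL.* We consider formulas $\varphi=\forall\pi_1\dots\forall\pi_n.\exists\pi'_1\dots\exists\pi'_m.\,\psi$. Here $\psi$ is an LTL formula whose propositions are indexed by trace variables, and the quantifiers range over the traces of $\mathcal S$.

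*Arenas.* An *arena* is a deterministic parity automaton $\mathcal D=\langle Q,q_0,\delta,\alpha\rangle$ over an alphabet $A\times B$, with coloring $\alpha\colon Q\to C=\{0,\dots,c_{\max}\}$. It accepts if the largest color seen infinitely often is even.

The arena of $(\mathcal S,\varphi)$ has $A=\Sigma^n$ and $B=\Upsilon^m$. It accepts $(x,y)$ if $x$ is not a tuple of traces of $\mathcal S$, or if $x$ and the traces generated by $y$ satisfy $\psi$. It is the product of $n+m$ copies of $\mathcal S$ with a deterministic parity automaton for $\psi$, plus an accepting sink. It therefore has at most $|S|^{n+m}\cdot2^{2^{O(|\psi|)}}$ states and $2^{O(|\psi|)}$ colors [20]. We have $\mathcal S\models\varphi$ iff for every $x$ there is a $y$ such that $(x,y)$ is accepted.

*Strategies and Prophecies.* Let $\mathcal P$ be a finite set of LTL-definable subsets of $A^\omega$. The *observation* of $x\in A^\omega$ at time $t$ is
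$$\bigl(x_t,\ \{P\in\mathcal P\mid x[t,\infty]\in P\}\bigr).$$
A *strategy* $\sigma$ maps the observations at times $0,\dots,t$ to a move $y_t\in B$. The pair $(\mathcal P,\sigma)$ is a *solution* of $\mathcal D$ if $(x,y)$ is accepted for every $x$. An *LTL proof* for $(\mathcal S,\varphi)$ is a solution of its arena. For finite-state $\sigma$, this is the condition checked by the rule of [8], whose proof obligation holds trivially when a prophecy variable is set incorrectly.

Our strategies see the current step, as in [3] and in the prophecy example of [8]. The formal definition in [8] lets $y_t$ depend on earlier steps only. Such a delayed solution exists iff, for some $b\in B$, the arena that always replaces the first move by $b$ has a solution in our sense. Indeed, a delayed strategy has a constant first move. Conversely, the prophecies $\mathbf XP$ for $P\in\mathcal P$ and $\mathbf Xa$ for $a\in A$ reveal every later observation one step early. Our decision procedure and upper bounds thus cover both conventions.

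*First-Order Logic.* FO denotes first-order logic on words with the order relation. A finite semigroup $K$ is *aperiodic* if $s^k=s^{k+1}$ for all $s\in K$ and all large $k$. We write $K^1$ for $K$ with a fresh identity $1$, to which morphisms send the empty word $\varepsilon$. A deterministic automaton is *counter-free* if $e\cdot w^i=e$ with $i\ge1$ implies $e\cdot w=e$, for all states $e$ and words $w$. We use the following classical facts, all of which are effective [10, 19].

- **(F1)** FO and LTL define the same subsets of $A^\omega$.
- **(F2)** A subset of $A^+$ is FO-definable iff it is recognized by a morphism into a finite aperiodic semigroup, iff it is accepted by a counter-free automaton.
- **(F3)** If $V\subseteq A^+$ is FO-definable and $VV\subseteq V$, then $V^\omega$ is FO-definable.
- **(F4)** For every $\mathcal P$ as above, there is a morphism $\eta$ from $A^+$ onto a finite aperiodic semigroup such that membership of $u_0u_1\cdots$ in each $P\in\mathcal P$ depends only on the sequence $\eta(u_0),\eta(u_1),\dots$

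For (F4), map each word to its FO-type of sufficiently large quantifier depth [9, Proposition 10].

## 3 Model Checking with Synthesized Prophecies

### 3.1 Saturation and Block Games

Fix an arena $\mathcal D$ and let $Z=Q\times C$. The second component records the largest color seen in a piece of a play:
$$(q,c)\cdot(a,b)=\bigl(q',\max(c,\alpha(q'))\bigr),\qquad q'=\delta(q,(a,b)).$$

A *transformer* is a monotone map $g\colon2^Z\to2^Z$ with $g(\emptyset)=\emptyset$ and $g(Z)=Z$. We read $z\in g(T)$ as saying that the $\exists$-player can get from $z$ into $T$. A letter $a\in A$ gives the transformer
$$\langle a\rangle(T)=\{z\mid z\cdot(a,b)\in T\text{ for some }b\in B\}.$$

Transformers form a finite monoid under $(gh)(T)=g(h(T))$, and we put $\langle a_1\cdots a_r\rangle=\langle a_1\rangle\cdots\langle a_r\rangle$. They are ordered by pointwise inclusion and closed under pointwise meets. The product is monotone in both arguments. The *rank* $\operatorname{rk}g$ is the number of sets in the image of $g$, so $\operatorname{rk}(gh)\le\min(\operatorname{rk}g,\operatorname{rk}h)$.

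An LTL prophecy cannot tell long repetitions of a word apart, so the $\exists$-player must be prepared for all of them. To express this, let $g^\dagger=g^k$, with $k\geq 1$, be the idempotent power of $g$, and define
$$g^\flat=\bigwedge_{j\ge k}g^j,\qquad g^\sharp=(g^\flat)^\dagger.$$
The set $\{g^j\mid j\ge k\}=\{g^\dagger g^i\mid i\geq 0\}$ does not depend on the choice of $k$.

**Lemma 1.** *Let $g^\dagger=g^k$ with $k\geq1$.*

1. *$g^\sharp\le g^j$ for all $j\ge k$.*
2. *$gg^\sharp=g^\sharp g=g^\sharp$.*
3. *If $g^\sharp\ne g^\dagger$, then $\operatorname{rk}g^\sharp<\operatorname{rk}g$.*

*Proof.* Multiplication by $g$ permutes $\{g^j\mid j\ge k\}$. Hence $g^\flat g=g^\flat$ and, by monotonicity, $gg^\flat\le g^\flat$. It follows that $g^\flat g^\flat\le g^kg^\flat\le g^\flat$. The powers of $g^\flat$ therefore decrease and stabilize at $g^\sharp$. This gives (1), as well as $g^\flat g^\sharp=g^\sharp$, $g^\sharp g=g^\sharp$, and $gg^\sharp\le g^\sharp$. Now (2) follows from
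$$g^\sharp=g^\flat g^\sharp\le g^kg^\sharp\le gg^\sharp\le g^\sharp.$$

For (3), the equation $g^\sharp=g^\dagger g^\sharp$ shows that the image of $g^\sharp$ is contained in that of $g^\dagger$. If the images are equal, then $g^\sharp g^\dagger=g^\dagger$, because an idempotent map fixes its image. But $g^\sharp g^\dagger=g^\sharp$ by (2). So $g^\sharp\neq g^\dagger$ implies $\operatorname{rk}g^\sharp<\operatorname{rk}g^\dagger\le\operatorname{rk}g$. ∎

For a set $X$ of transformers, $\operatorname{Sat}(X)$ is its closure under products and $\sharp$. We put $\operatorname{Sat}(\mathcal D)=\operatorname{Sat}(\{\langle a\rangle\mid a\in A\})$.

The *block game* $\mathcal G(g,h)$ starts in $q_0$. Let $g_0=g$ and $g_i=h$ for $i\ge1$. In round $i$, the $\exists$-player chooses $T\subseteq Z$ with $(q_i,0)\in g_i(T)$, and the $\forall$-player chooses $(q_{i+1},c_i)\in T$. The $\exists$-player wins if $\limsup_ic_i$ is even. This is a finite parity game.

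**Theorem 1 (Exact Scope of LTL Prophecies).** *For every arena $\mathcal D$, the following are equivalent.*

1. *$\mathcal D$ has a solution.*
2. *The $\exists$-player wins $\mathcal G(g,h)$ for all $g,h\in\operatorname{Sat}(\mathcal D)$.*
3. *$\mathcal D$ has a solution with a finite-state strategy.*

*If they hold, a solution as in (3) can be computed.*

The implication from (3) to (1) is trivial. We prove the other two in turn.

### 3.2 From Solutions to Block Games

Let $\eta\colon A^+\to K$ be a morphism onto a finite aperiodic semigroup. For $u=a_1\cdots a_r$, let $\hat u$ be the word whose $i$-th letter is $(a_i,\eta(a_{i+1}\cdots a_r))$. A *block strategy* is a map $\beta\colon(A\times K^1)^+\to B$. Let $\operatorname{out}(z,\beta,u)\in Z$ be the element reached from $z$ by reading $u$ together with the answers of $\beta$ to the prefixes of $\hat u$. For $s\in K$, define the transformer
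$$V_s(T)=\{z\mid\exists\beta\ \forall u\in\eta^{-1}(s).\ \operatorname{out}(z,\beta,u)\in T\}.$$

**Lemma 2.** *For every $g\in\operatorname{Sat}(\mathcal D)$ there is an $s\in K$ with $V_s\le g$.*

*Proof.* We first show that
$$V_{ss'}\le V_sV_{s'}.\tag{$*$}$$
Let $\beta$ witness $z\in V_{ss'}(T)$. For a word $w$ over $A\times K^1$, let $w\triangleleft s'$ result from multiplying every second component by $s'$ on the right. Put $\beta'(w)=\beta(w\triangleleft s')$ and $\beta_u(w)=\beta((\hat u\triangleleft s')\,w)$. If $\eta(u)=s$ and $\eta(v)=s'$, then $\widehat{uv}=(\hat u\triangleleft s')\,\hat v$, and so
$$\operatorname{out}(\operatorname{out}(z,\beta',u),\beta_u,v)=\operatorname{out}(z,\beta,uv)\in T.$$
Thus $\beta_u$ witnesses $\operatorname{out}(z,\beta',u)\in V_{s'}(T)$, and $\beta'$ witnesses $z\in V_s(V_{s'}(T))$.

We now use induction on the construction of $g$. For a letter, $V_{\eta(a)}\le\langle a\rangle$, since $a\in\eta^{-1}(\eta(a))$. Products are covered by $(*)$. Finally, let $V_s\le g$, and choose $k$ with $s^k=s^{k+1}$ and $g^k=g^\dagger$. For all $j\ge k$, $(*)$ gives $V_{s^k}=V_{s^j}\le g^j$, so $V_{s^k}\le g^\flat$. As $s^k$ is idempotent, $(*)$ then gives $V_{s^k}\le(g^\flat)^i$ for all $i\geq1$. Hence $V_{s^k}\le g^\sharp$. ∎

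*Proof of Theorem 1, (1) ⇒ (2).* Let $(\mathcal P,\sigma)$ be a solution, and take $\eta$ from (F4). Given $g,h\in\operatorname{Sat}(\mathcal D)$, choose $s,s'$ with $V_s\le g$ and $V_{s'}\le h$. Put $s_0=s$ and $s_i=s'$ for $i\ge1$.

Consider the words $x=u_0u_1\cdots$ with $\eta(u_i)=s_i$. If $\hat u_0\hat u_1\cdots$ has the letter $(a,r)$ at some position, then the suffix of $x$ at that position factors into words with values $\eta(a)r,s',s',\dots$ By (F4), $(a,r)$ determines the observation there. On these words, $\sigma$ therefore acts as a map $\hat\sigma$ on the prefixes of $\hat u_0\hat u_1\cdots$.

The $\exists$-player plays $\mathcal G(g,h)$ while building such a word. Before round $i$, she has chosen $u_0,\dots,u_{i-1}$, and these words together with the answers of $\hat\sigma$ lead $\mathcal D$ to $q_i$. Let $\beta_i(w)=\hat\sigma(\hat u_0\cdots\hat u_{i-1}w)$. She plays
$$T=\{\operatorname{out}((q_i,0),\beta_i,u)\mid\eta(u)=s_i\}.$$
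This is legal because $(q_i,0)\in V_{s_i}(T)\subseteq g_i(T)$. When her opponent picks an element of $T$, she lets $u_i$ be a word that produces it.

In the limit, $c_i$ is the largest color entered during $u_i$ when $\sigma$ plays against $u_0u_1\cdots$. That run is accepting, so she wins. ∎

### 3.3 From Block Games to Solutions

A map from $\Delta^+$ to a finite set is *FO-definable* if each of its fibers is. The next lemma provides an FO-definable estimate of what the $\exists$-player can achieve on the rest of a word. Its inequality allows her to realize the estimate one letter at a time.

**Lemma 3.** *Let $\mu$ map a finite alphabet $\Delta$ to transformers, and let $H=\operatorname{Sat}(\mu(\Delta))$. One can construct an FO-definable map $\rho\colon\Delta^+\to H$ such that, with $\rho(\varepsilon)=\mathrm{id}$,*
$$\rho(aw)\le\mu(a)\rho(w)\qquad\text{for all }a\in\Delta,\ w\in\Delta^*.$$

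*Proof.* We use lexicographic induction on $(|H|,|\Delta|)$.

*Case 1: $\Delta=\{a\}$.* Let $g=\mu(a)$ and $g^\dagger=g^k$. Put $\rho(a^j)=g^j$ for $j<k$ and $\rho(a^j)=g^\sharp$ for $j\ge k$. Lemma 1(1) and (2) give the inequality.

*Case 2: $\mu(a)H=H=H\mu(a)$ for all $a$.* Left and right multiplication by $\mu(a)$ permute $H$. Multiplication by $\mu(a)^\dagger$ is then an idempotent permutation, so $\mu(a)^\dagger$ is an identity element $1_H$ of $H$. By Lemma 1(1), $\mu(a)^\sharp\le1_H$ and $\mu(a)^\sharp\le1_H\mu(a)=\mu(a)$.

Let $f$ be the product of all $\mu(a)^\sharp$, in any order. Then $f\le1_H$, and $f\le\mu(a)$ for every $a$. The powers of $f$ decrease, so $f^\dagger\le\mu(a)$ and $f^\dagger=ff^\dagger\le\mu(a)f^\dagger$. The constant map $\rho=f^\dagger$ on $\Delta^+$ is as required.

*Case 3: otherwise.* There is a letter $a$ such that, for $g=\mu(a)$, one of $gH$ and $Hg$ is a proper subset $H'$ of $H$. This subset is closed under products. It is also closed under $\sharp$, because $f^\sharp=ff^\sharp=f^\sharp f$. Induction gives a map $\rho_3$ for the alphabet $H'$, in which each letter denotes itself.

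Partition $\Delta$ into $\Delta_1$ and $\Delta_2$. Take $\Delta_1=\{a\}$ if we chose $H'=gH$, and $\Delta_2=\{a\}$ if we chose $H'=Hg$. Let $\rho_1,\rho_2$ be maps for these alphabets, obtained from Case 1 for $\{a\}$ and by induction for the other. The values from Case 1 are $g^j$ and $g^\sharp=gg^\sharp=g^\sharp g$. Hence
$$\rho_1(u)\rho_2(v)\in H'\qquad\text{for all }u\in\Delta_1^+,\ v\in\Delta_2^+.$$

For $w\in\Delta_1^*$, put $\rho(w)=\rho_1(w)$. Every other word factors uniquely as
$$w=u_0v_0\,u_1v_1\cdots u_rv_r\,u_{r+1},$$
with $u_i\in\Delta_1^*$ and $v_i\in\Delta_2^+$, where only $u_0$ and $u_{r+1}$ may be empty. Let $f_i=\rho_1(u_i)\rho_2(v_i)$, and put
$$\rho(w)=\rho_1(u_0)\,\rho_2(v_0)\,\rho_3(f_1,\dots,f_r)\,\rho_1(u_{r+1}).$$

This map is FO-definable. The borders of the factors are definable, and the values of $\rho_1$ and $\rho_2$ on them are defined by relativization. The formulas for $\rho_3$ are evaluated with quantifiers ranging over the first positions of $u_1,\dots,u_r$, and with each letter test replaced by a test of $f_i$.

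It remains to check the inequality when a letter $d$ is put in front of $w$.

- If $d\in\Delta_1$, only the leading $\rho_1$-factor changes, and the inequality for $\rho_1$ applies.
- If $d\in\Delta_2$ and $w\in\Delta_1^*$, then $\rho(dw)=\rho_2(d)\rho_1(w)\le\mu(d)\rho(w)$.
- If $d\in\Delta_2$, $w\notin\Delta_1^*$, and $u_0=\varepsilon$, only $v_0$ changes, and the inequality for $\rho_2$ applies.
- If $d\in\Delta_2$, $w\notin\Delta_1^*$, and $u_0\ne\varepsilon$, then
$$\begin{aligned}\rho(dw)&=\rho_2(d)\,\rho_3(f_0,\dots,f_r)\,\rho_1(u_{r+1})\\&\le\mu(d)\,f_0\,\rho_3(f_1,\dots,f_r)\,\rho_1(u_{r+1})=\mu(d)\rho(w).\end{aligned}$$

This covers all cases. ∎

*Proof of Theorem 1, (2) ⇒ (3).* Take $\rho$ from Lemma 3 for $\mu(a)=\langle a\rangle$. By (F2), there is a morphism $\eta$ onto a finite aperiodic semigroup $K$ that recognizes all fibers of $\rho$. Thus $\rho(u)=\bar\rho(\eta(u))$ for a map $\bar\rho$ on $K^1$. Write $L_s=\eta^{-1}(s)$.

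For $s\in K$, idempotent $e\in K$, and $r,p\in K^1$, we use two kinds of prophecies.

- $P_{s,e}=L_sL_e^\omega$.
- $P_{r,s,e,p}$ contains $x$ if there is a factorization $x=avx'$ with $a\in A$, $v\in A^*$, $r\,\eta(av)=s$, and $x'\in L_e^\omega$, and the shortest such $v$ satisfies $\eta(v)=p$.

They are LTL-definable by (F1)–(F3). By Ramsey's theorem, every word $x$ lies in some $P_{s,e}$. At time $0$, the strategy selects such a pair $(s,e)$ and a positional winning strategy for $\mathcal G(\bar\rho(s),\bar\rho(e))$.

Factor $x=u_0u_1\cdots$ greedily, as follows. The block $u_i$ is the shortest nonempty prefix of the remaining word that has value $s_i$ and leaves a suffix in $L_e^\omega$, where $s_0=s$ and $s_i=e$ for $i\geq 1$. This never gets stuck, since $L_e^\omega=L_eL_e^\omega$.

The strategy can follow this factorization online. It stores the value $r$ of the part of $u_i$ already read. If the unread part of $u_i$ is $av$, then $P_{r,s_i,e,p}$ holds exactly for $p=\eta(v)$. The strategy thus learns $\rho(v)$, and it learns whether $v$ is empty.

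At the start of block $i$, in arena state $q_i$, let $T$ be the move prescribed in the block game, and put $z=(q_i,0)$. Then $z\in\rho(u_i)(T)$. We maintain the invariant that $z\in\rho(w)(T)$, where $w$ is the unread part of the block. If $w=av$, Lemma 3 gives
$$z\in\langle a\rangle(\rho(v)(T)).$$
The strategy plays some $b$ with $z\cdot(a,b)\in\rho(v)(T)$ and updates $z$. At the end of the block we have $z\in T$, and the strategy treats $z=(q_{i+1},c_i)$ as the opponent's answer in the block game.

That play is won, and $c_i$ is the largest color entered during $u_i$. So $\mathcal D$ accepts. The strategy only stores $s,e,r,T,z$ and whether $i=0$, and all constructions are effective. ∎

**Corollary 1 (Model Checking with Synthesized Prophecies).** *Given a finite-state system $\mathcal S$ and a $\forall^*\exists^*$ formula $\varphi$, one can compute an LTL proof with a finite-state strategy or determine that no LTL proof exists.*

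### 3.4 History Variables

The operation $\sharp$ is the only source of incompleteness. If $\mathcal S\models\varphi$, the $\exists$-player wins every game $\mathcal G(\langle u\rangle,\langle v\rangle)$ with $u,v\in A^+$: she fixes a witness for $uv^\omega$ and plays singletons along its run. The construction of Section 3.3, applied with $\rho(u)=\eta(u)=\langle u\rangle$, then yields a finite-state strategy with $\omega$-regular prophecies. This is the completeness theorem of [3].

These prophecies can be brought back into LTL with history variables [1]. An *observer* is a deterministic finite automaton that reads the tuple $x$ of universal traces. At time $t$, it exposes the state reached after $x_0\cdots x_{t-1}$ through fresh propositions. The argument below uses the bookkeeping of merging runs that goes back to McNaughton [18].

**Theorem 2 (Completeness with History Variables).** *A finite-state system $\mathcal S$ satisfies a $\forall^*\exists^*$ formula $\varphi$ iff, for some observer, there is an LTL proof with a finite-state strategy whose prophecies may mention the observer's state.*

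*Proof.* The observer does not restrict $x$, so such a proof provides a witness for every $x$. For the converse, it suffices to express one $\omega$-regular prophecy $P$, since observers can be run in parallel.

Take a deterministic parity automaton for $P$ with initial state $r_0$. The observer stores a repetition-free list of its states, initially $(r_0)$. On each letter, it advances all entries, keeps the first occurrence of each state, and appends $r_0$ if it is missing. Entry $i$ thereby moves to some index $j\le i$.

Let $\mathit{mv}_{i,j}$ say that entry $i$ exists and moves to index $j$. Let $\mathit{col}_{i,c}$ say that entry $i$ exists and has color $c$. Both depend only on the current list and letter. Define
$$\begin{aligned}\chi_i={}&\Bigl(\mathbf G\,\mathit{mv}_{i,i}\wedge\bigvee_{c\text{ even}}\bigl(\mathbf{GF}\mathit{col}_{i,c}\wedge\bigwedge_{c'>c}\mathbf{FG}\neg\mathit{col}_{i,c'}\bigr)\Bigr)\\&\vee\Bigl(\mathit{mv}_{i,i}\ \mathbf U\bigvee_{j<i}(\mathit{mv}_{i,j}\wedge\mathbf X\chi_j)\Bigr).\end{aligned}$$
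A run either keeps its index forever or eventually moves to a smaller one. By induction on $i$, $\chi_i$ therefore holds at time $t$ iff entry $i$ exists and accepts $x[t,\infty]$. Hence $P$ is expressed by $\bigvee_i(\text{entry }i\text{ is }r_0\ \wedge\ \chi_i)$. ∎

## 4 Complexity of Prophecy Synthesis

We return to the original rule, without observers.

**Theorem 3 (Complexity of LTL Provability).** *Deciding whether a finite-state system $\mathcal S$ and a $\forall^*\exists^*$ formula $\varphi$ have an LTL proof is*

1. *in EXPSPACE for every fixed $\varphi$, and EXPSPACE-complete for GNI, where $\mathsf o$ is a bit vector of a suitable fixed width;*
2. *3EXPSPACE-complete in general, with hardness for a fixed one-state system.*

*Both lower bounds hold under the promise that $\mathcal S\models\varphi$.*

### 4.1 Upper Bounds

Let $\kappa=2^{|Z|}$. A transformer is a table of $\kappa|Z|$ bits. Let $H_0$ be the semigroup generated by the transformers $\langle a\rangle$. Let $H_{j+1}$ be the semigroup generated by these and by all $f^\sharp$ with $f\in H_j$. The sequence $H_j$ is increasing.

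**Lemma 4.** *Every $g\in\operatorname{Sat}(\mathcal D)$ belongs to $H_{\kappa-\operatorname{rk}g}$. In particular, $\operatorname{Sat}(\mathcal D)=H_\kappa$.*

*Proof.* We use induction on the construction of $g$. The claim is clear for letters, and products preserve it because they do not increase rank. For $f^\sharp$, Lemma 1(3) leaves two possibilities. Either $f^\sharp=f^\dagger$ is a product of copies of $f$, or $\operatorname{rk}f^\sharp<\operatorname{rk}f$. In the second case, $f^\sharp\in H_{\kappa-\operatorname{rk}f+1}\subseteq H_{\kappa-\operatorname{rk}f^\sharp}$. ∎

An element of $H_j$ can be generated nondeterministically by keeping a running product. Each new factor is either some $\langle a\rangle$ or, if $j>0$, the transformer $f^\sharp$ for a recursively generated $f\in H_{j-1}$. To compute $f^\sharp$, we run through powers while storing a constant number of tables. By Lemma 4, recursion depth $\kappa$ suffices.

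To refute condition (2) of Theorem 1, we generate $g$ and $h$ in this way and solve $\mathcal G(g,h)$. By Savitch's theorem, the existence of a solution is decidable in space polynomial in $\kappa$ and $|\mathcal D|$. For the arena of $(\mathcal S,\varphi)$, the number $|Z|$ is doubly exponential in general and polynomial for fixed $\varphi$. This proves both upper bounds.

### 4.2 Lower Bound in the Size of the System

Fix a language $L\in\mathrm{EXPSPACE}$ and an input word $\xi$. All alphabets in this subsection depend on $L$ only.

**Lemma 5.** *From $\xi$, one can construct in logarithmic space the initial state $e_0$ and Boolean circuits for the transitions of a deterministic automaton $\mathcal E$, with alphabet $\Delta$ and state set $\{0,1\}^\ell$, such that:*

1. *If $\xi\notin L$, then $\mathcal E$ is counter-free.*
2. *If $\xi\in L$, there are $u,w\in\Delta^+$ and $p\ge2$ such that $e=e_0\cdot u$ satisfies $e\cdot w^p=e$, and $e$ and $e\cdot w$ differ in their first bit.*

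*Proof.* Take a deterministic one-tape machine for $L$ that uses at most $N=2^k$ cells, with $k\geq1$ polynomial in $|\xi|$. Configurations are words in $\Gamma^N$. A local rule computes cell $j$ of the next configuration from cells $j-1,j,j+1$, with blanks outside the tape. Add a symbol $\checkmark$ to $\Gamma$, which the rule produces exactly if an argument is $\checkmark$ or carries the accepting state. Then $\xi\in L$ iff the resulting sequence of configurations $c_0,c_1,\dots$ reaches $\checkmark^N$.

For $j<N$, *checker $j$* reads blocks from $\Gamma^N$, each followed by a semicolon. It stores its position in the block, the symbols read so far at positions $j-1,j,j+1$, and an expected symbol, initially cell $j$ of $c_0$. It dies if a block has the wrong length or if the symbol at position $j$ is not the expected one. At a semicolon, it computes the new expected symbol by the local rule and resets its other data. It is *final* if its position is $0$ and it expects $\checkmark$.

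A word makes all checkers final iff it has the form $c_0;\cdots;c_r;$ with $c_{r+1}=\checkmark^N$. Such a word exists iff $\xi\in L$.

The automaton $\mathcal E$ first reads a number $p$ of $k+1$ bits, and dies unless $p$ is a prime with $p\ge N$. From then on it stores $p$, an index $j\in\{0,\dots,p-1\}$ that is initially $0$, and a state of checker $j\bmod N$. Semicolons and letters of $\Gamma$ are passed to the checker. If the checker is final, the letter $\#$ increments $j$ modulo $p$ and starts the new checker. In all other cases, and from bit strings that encode no state, $\mathcal E$ moves to a dead sink. The first bit of the encoding is the parity of $j$.

Transitions are computable in time polynomial in $|\xi|$, using [2] for primality. The usual tableau construction therefore gives the circuits in logarithmic space.

For (2), let $u$ encode a prime $p$ with $N\le p<2N$, which exists by Bertrand's postulate. Let $w=v\#$, where $v$ makes all checkers final. Reading $w$ increments the index, as required.

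For (1), suppose that $e\cdot w^i=e$ with $i\ge1$, $w\neq\varepsilon$, and $e$ not dead. Then $e$ stores a prime $p$, and the run from $e$ on $w^\omega$ never dies. So $w$ contains a delimiter, that is, a semicolon or $\#$. Let $d$ be the number of occurrences of $\#$ in $w$.

Suppose $p\nmid d$. The factor between the first two occurrences of $\#$ in $w^\omega$ recurs after every $d$ further occurrences. As $p$ is prime, this factor is read with every index. It thus makes all checkers final, which contradicts $\xi\notin L$.

Hence $p\mid d$, and all states $e,\ e\cdot w,\ e\cdot w^2,\dots$ have the same index. A living state reached after at least two delimiters is determined by $p$, its index, and the input from the second-last delimiter on. Therefore $e\cdot w^2=e\cdot w^3$. Since $e=e\cdot w^{2i}$, we get $e\cdot w=e$. ∎

**From Circuits to Arenas.** We build an arena in which the $\exists$-player announces the first bit of the state that $\mathcal E$ reaches on the *reversed* future input. She then justifies her announcement by descending through the circuits. At an AND gate, the child is selected by a parity that LTL prophecies cannot see.

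The *literal* $\lambda_{i,b}$ is true in a state $e$ of $\mathcal E$ if bit $i$ of $e$ is $b$. By De Morgan's laws, we may assume that the circuits consist of binary AND and OR gates over literals. For each $d\in\Delta$ and each literal $\lambda$, there is then a gate $\gamma_{d,\lambda}$ that is true in $e$ iff $\lambda$ is true in $e\cdot d$.

The arena $\mathcal D_\xi$ has $A=\Delta\cup\{\mathsf{swap},\mathsf{down},\mathsf{end},\mathsf{exit}\}$ and $B=\{0,1\}$. Its states are $q_0$, the literals, two copies $\gamma^0,\gamma^1$ of each gate, and sinks $\top,\bot$. A move to a gate is a move to its copy $0$. The state $\bot$ has color $1$, and all other states have color $0$. With $b$ denoting the move of the $\exists$-player, the transitions are as follows.

| State | Letter | Successor |
|---|---|---|
| $q_0$ | $\mathsf{down}$ | $\lambda_{1,b}$ |
| $\lambda$ | $d\in\Delta$ | $\gamma_{d,\lambda}$ |
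| $\lambda$ | $\mathsf{swap}$, $\mathsf{down}$ | $\lambda$ |
| $\lambda$, false in $e_0$ | $\mathsf{end}$ | $\bot$ |
| $\gamma^i$ | $\mathsf{swap}$ | $\gamma^{1-i}$ |
| $\gamma^i$, an AND gate | $\mathsf{down}$ | child $i$ of $\gamma$ |
| $\gamma^i$, an OR gate | $\mathsf{down}$ | child $b$ of $\gamma$ |

All remaining transitions from states other than $\bot$ lead to $\top$. The arena is computable in logarithmic space.

For a word $x$ that contains $\mathsf{end}$, take the $\Delta$-letters before the first $\mathsf{end}$ in reverse order, and let $E(x)$ be the state that $\mathcal E$ reaches on them from $e_0$.

**Lemma 6.**

1. *The $\exists$-player can always avoid $\bot$ if she is told whether the current suffix $x$ contains $\mathsf{end}$ and, if so, the value $E(x)$.*
2. *If $\xi\notin L$, this information is given by finitely many LTL prophecies.*
3. *If $\xi\in L$, then $\mathcal D_\xi$ has no solution.*

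*Proof.* (1) Without $\mathsf{end}$, the state $\bot$ is never entered. Otherwise she keeps the current literal or gate true in $E(x)$, where $x$ is the unread suffix. She chooses a true literal at $q_0$ and a true child at each OR gate. Both children of a true AND gate are true. Letters $d\in\Delta$ preserve the invariant because $E(dx)=E(x)\cdot d$. At the first $\mathsf{end}$ we have $E(x)=e_0$, so the arena moves to $\top$.

(2) This follows from Lemma 5(1), (F2), and (F1). In an FO formula for a language of $\mathcal E$, reverse the order and restrict the quantifiers to the $\Delta$-positions before the first $\mathsf{end}$.

(3) Write $q\in T$ for $(q,0)\in T$. Call $T$ *$e$-sound* if all literals in $T$ are true in $e$. Let $f=\langle\mathsf{swap}\rangle^\sharp\langle\mathsf{down}\rangle$. By Lemma 1(1), $\langle\mathsf{swap}\rangle^\sharp$ lies below both an even and an odd power of $\langle\mathsf{swap}\rangle$. This has three consequences:

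- if a literal is in $f(T)$, then it is in $T$;
- if $\gamma^0\in f(T)$ for an AND gate $\gamma$, then both children are in $T$;
- if $\gamma^0\in f(T)$ for an OR gate $\gamma$, then some child is in $T$.

Let $T$ be $e$-sound. By induction on $j$, the set $f^j(T)$ is $e$-sound, and every gate $\gamma$ of height at most $j$ with $\gamma^0\in f^j(T)$ is true in $e$. If $D$ bounds all heights, then $F_d=\langle d\rangle f^D$ thus maps $e$-sound sets to $(e\cdot d)$-sound sets. For words, put $F_{d_1\cdots d_r}=F_{d_r}\cdots F_{d_1}$.

Take $u,w,p,e$ from Lemma 5(2), and let
$$g=\langle\mathsf{down}\rangle\,F_w^\sharp\,F_u\,\langle\mathsf{end}\rangle\ \in\operatorname{Sat}(\mathcal D_\xi).$$
Suppose $(\bot,1)\notin T$. Then $\langle\mathsf{end}\rangle(T)$ is $e_0$-sound, and its image $T'$ under $F_u$ is $e$-sound. For large $j$, the transformer $F_w^\sharp$ lies below $F_w^{jp}$ and $F_w^{jp+1}$. So $F_w^\sharp(T')$ is both $e$-sound and $(e\cdot w)$-sound. It contains neither $\lambda_{1,0}$ nor $\lambda_{1,1}$, and hence $q_0\notin g(T)$.

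Every legal first move in $\mathcal G(g,\langle\mathsf{end}\rangle)$ therefore contains $(\bot,1)$. The $\forall$-player picks this element in every round and wins. By Theorem 1, there is no solution. ∎

*Proof of Theorem 3(1).* Let $L$ be EXPSPACE-complete. Add copies of $\mathsf{exit}$ until $|A|$ is a power of two, so that letters are bit vectors of a fixed width.

The system has input bits $\mathsf h$ and $\mathsf b$, an input letter $\mathsf i\in A$, and an output letter $\mathsf o\in A$. Its initial state outputs $\mathsf{exit}$. Its other states are the pairs $(q,a)$ with $q\ne\bot$, and $(q,a)$ outputs $a$. The initial state moves to $(q_0,\mathsf{exit})$ if $\mathsf h=1$, and to $(\top,\mathsf{exit})$ otherwise. From $(q,a)$, the system moves to $(\delta(q,(\mathsf i,\mathsf b)),\mathsf i)$, except that it moves to $(\top,\mathsf{exit})$ if the first component would be $\bot$.

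The outputs of $\pi'$ have the form $\mathsf{exit}\ \mathsf{exit}\ x$. To build $\pi''$, copy $\mathsf h$ from $\pi$. At time $t+1$, set $\mathsf i=x_t$ and choose $\mathsf b$ as in Lemma 6(1). This reproduces the outputs of $\pi'$, so GNI holds. If $\xi\notin L$, Lemma 6(2) shows that this strategy needs only LTL prophecies about the outputs of $\pi'$.

Conversely, let $(\mathcal P,\sigma)$ be an LTL proof. Given $x\in A^\omega$, let $\pi$ be the constant trace with $\mathsf h=1$, $\mathsf b=0$, and $\mathsf i=\mathsf o=\mathsf{exit}$. Let $\pi'$ have $\mathsf h=\mathsf b=0$ and input letters $\mathsf{exit}\ x$, so that its outputs are $\mathsf{exit}\ \mathsf{exit}\ x$.

A prophecy about $(\pi,\pi')$ at time $t$ is an LTL property of $x[\max(0,t-2),\infty]$, and only finitely many such properties arise. Using them as prophecies, a strategy for $\mathcal D_\xi$ can play as $y_t$ the bit $\mathsf b$ that $\sigma$ chooses at time $t+1$.

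The trace $\pi''$ built by $\sigma$ enters $q_0$, because it copies $\mathsf h=1$. As long as $x_t$ is not an exit letter, the required output $x_t$ forces $\sigma$ to choose $\mathsf i=x_t$ and a bit that avoids $\bot$. At the first exit letter, the arena moves to $\top$. We have thus obtained a solution of $\mathcal D_\xi$, and $\xi\notin L$ by Lemma 6(3).

An LTL proof therefore exists iff $\xi\notin L$. Hardness follows because EXPSPACE is closed under complement. ∎

### 4.3 Lower Bound in the Size of the Formula

We let the $\exists$-player write down a computation that simulates a doubly exponential arena. The formula checks only one memory cell of this computation. LTL prophecies cannot tell her which cell it is, so she must treat all cells correctly.

*Proof of Theorem 3(2).* Let $L'\in\mathrm{3EXPSPACE}$. Padding each input $\zeta$ to a word $\xi$ of doubly exponential length gives a language $L\in\mathrm{EXPSPACE}$ with $\zeta\in L'$ iff $\xi\in L$. The arena $\mathcal D_\xi$ is constructed in space logarithmic in $|\xi|$. Its states therefore have names of length exponential in $|\zeta|$, and its transitions are computable from $\zeta$ in exponential space.

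*The machine.* We simulate $\mathcal D_\xi$ on a circular tape of $N=2^k$ cells, for a sufficiently large $k$ polynomial in $|\zeta|$. The head advances by one cell in each step. At time $t$, it reads a symbol $\mathit{rd}_t$ and writes a symbol $\mathit{wr}_t$, where $\mathit{rd}_t$ is blank for $t<N$ and
$$\mathit{rd}_{t+N}=\mathit{wr}_t.\tag{$**$}$$
Such a machine simulates a step of an ordinary Turing machine in a constant number of revolutions. With $\zeta$ built in, its control has polynomial size.

In each step, the machine also receives a pair $(a,b)\in(A\cup\{\square\})\times B$. After an initial setup it is idle, with $q_0$ on its tape. If it is idle and receives $a\ne\square$, it computes the next arena state. It then raises an alarm if that state is $\bot$, and becomes idle again otherwise. If it receives $a\ne\square$ while busy, it enters a sink without alarm. Let $J$ exceed the duration of the setup and of each such computation.

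*The formula.* The system has one state, one input bit, and no outputs, so a tuple of trace variables encodes an arbitrary sequence of bit vectors. The universal traces encode letters of $A\cup\{\square,\blacklozenge\}$. The machine treats $\blacklozenge$ and unused codes as $\square$. The existential traces encode $b_t$, a control state, $\mathit{rd}_t$, $\mathit{wr}_t$, and a counter with bits $n^0,\dots,n^{k-1}$.

The formula $\psi$ requires that:

- the counter starts at $0$ and counts modulo $N$;
- the control states and written symbols obey the machine's program, starting from its initial state, and no alarm occurs;
- $\mathit{rd}$ is blank during the first round of the counter;
- for every tape symbol $\theta$,
$$\mathbf G\bigl(\mathit{hit}\wedge\neg\blacklozenge\wedge\mathit{wr}=\theta\ \to\ \mathbf X(\neg\mathit{hit}\ \mathbf U\ (\mathit{hit}\wedge\mathit{rd}=\theta))\bigr).$$

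Here
$$\mathit{hit}=\mathbf F\blacklozenge\wedge\bigwedge_{i<k}\bigl(n^i\leftrightarrow(\neg\blacklozenge\ \mathbf U\ (\blacklozenge\wedge n^i))\bigr).$$
Given a correct counter, the last requirement says that $(**)$ holds whenever the distance from $t$ to the first $\blacklozenge$ at or after $t$ is a positive multiple of $N$. The formula is computable in polynomial time.

*Correctness.* The $\exists$-player can describe the true run of the machine and choose her bits as in Lemma 6(1), ignoring $\square$ and $\blacklozenge$. No alarm occurs, so the system satisfies the formula. If $\xi\notin L$, the argument for Lemma 6(2) shows that this is an LTL proof.

Conversely, let $(\mathcal P,\sigma)$ be an LTL proof. Take $\eta$ from (F4), and choose $J'\ge1$ with $\eta(\square^{J'})=\eta(\square^{J'+1})$. Let $x\in A^\omega$ contain $\mathsf{end}$, and let $a_1\cdots a_r$ be its prefix up to and including the first $\mathsf{end}$. Put
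$$v=\square^Ja_1\square^Ja_2\cdots\square^Ja_r\square^J,\qquad x^{(j)}=v\,\square^{J'+j}\,\blacklozenge^\omega\quad(0\le j<N).$$

The observations at the positions of $v$ do not depend on $j$. Hence neither do the moves of $\sigma$ at these positions. For every $t$ with $t+N<|v|$, some $x^{(j)}$ makes $\psi$ check $(**)$ at $t$. So $\sigma$ describes the true run of the machine on $v$, and this run has no alarm. Each $a_i$ arrives while the machine is idle and is fully processed within $v$. The bits played at $a_1,\dots,a_r$ therefore keep $\mathcal D_\xi$ out of $\bot$, and they leave it in $\top$.

It remains to compute these bits from LTL prophecies about $x$. The observations on the segment $\square^Ja_i$ are determined by $a_i$ and by $\eta(a_i\square^J\cdots a_r\square^J)$. This value is the image of $a_i\cdots a_r$ under a morphism into an aperiodic semigroup. By (F2) and (F1), it is given by finitely many LTL prophecies about the suffix of $x$ that starts at $a_i$. With these prophecies and $\mathbf F\,\mathsf{end}$, a strategy for $\mathcal D_\xi$ can simulate $\sigma$ up to the first $\mathsf{end}$. Afterwards, and on words without $\mathsf{end}$, it may play arbitrarily.

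Thus $\mathcal D_\xi$ has a solution, and $\xi\notin L$ by Lemma 6(3). An LTL proof exists iff $\zeta\notin L'$, and 3EXPSPACE is closed under complement. ∎

## 5 Conclusions

For finite-state systems and $\forall^*\exists^*$ HyperLTL, we have given an effective characterization of what strategies with LTL prophecies can prove, with matching complexity bounds. A true instance is out of reach exactly when the operation $\sharp$ produces a lost block game, and a finite-state observer always removes this obstacle. We have not implemented the procedure. We leave open whether the existence of LTL prophecies is decidable for the games with imperfect information that handle further quantifier alternations [4, 23].
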